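# A SHARP SAMPLE SIZE LAW FOR GRADIENT SAMPLING METHODS WITH SAMPLE-DEPENDENT METRICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable metric gradient sampling method may build its metric from the same $m$ random points that supply its gradients. Helou, Santos and Simões noticed that the usual convergence proof is then circular. We determine the worst-case cost of this dependence for their nonnormalized method with perturbed directions and a monotone or averaged line search. Let $f:\mathbb R^n\to\mathbb R$ be bounded below, locally Lipschitz, and continuously differentiable on an open set of full measure. Let $n\ge3$ and $m\ge n+1$, and let the metrics have eigenvalues in $[1/\kappa,\kappa]$, with $1<\kappa\le2$. Almost surely, every cluster point has a subgradient whose norm, relative to the Lipschitz constant, is $O((\kappa-1)m^{-2/(n-2)})$. This order is attained for a large initial radius and a small tolerance and perturbation. The constants in both bounds are independent of $n$, $m$ and $\kappa$. Thus no fixed sample size guarantees stationarity in dimension three or more, whereas in the plane a size depending only on $\kappa$ and the Armijo parameter does. In high dimension, exponentially many samples can be insufficient even for a convex function.

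**Key words.** nonsmooth optimization, gradient sampling, variable metric, sample size, polyhedral approximation

**AMS subject classifications.** 65K10, 90C26, 52A27

## 1. Introduction.

The gradient sampling method (GS) of Burke, Lewis and Overton [5] minimizes a nonsmooth function by projecting the origin onto the convex hull of gradients taken at $m$ random points near the iterate. The analyses in [5, 11] ask for $m\ge n+1$. The number comes from Carathéodory's theorem: the sample has to reproduce only one element of a convex set of gradients, the shortest one.

Curtis and Que [8] replaced the Euclidean norm by a metric $H_k$ computed from the sample. Their analysis assumes that these matrices are bounded and uniformly positive definite, and the survey [4, §4.4] presents this safeguard as a way to retain the convergence guarantees. However, Helou, Santos and Simões [10, §4.1] observed a circularity. Which element is the shortest depends on the metric, so the set of good samples is defined by a matrix that is itself a function of the sample. They avoided the difficulty by computing $H_k$ from the previous sample. The later method [7] also updates the metric before it updates the sample.

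This leaves a quantitative question which, as far as we know, has not been considered. If the metric may depend on the current sample, how close to stationarity do $m$ samples bring the method?

We answer it for the nonnormalized algorithm of [10]. Suppose that $n\ge3$ and that the eigenvalues of $H_k$ lie in $[1/\kappa,\kappa]$, with $1<\kappa\le2$. For an $L$-Lipschitz objective, the worst stationarity error of a cluster point is

$$\operatorname{dist}(0,\overline\partial f(\bar x))\ \asymp\ (\kappa-1)\,L\,m^{-2/(n-2)}, \tag{1.1}$$

with constants that depend only on the line search parameters. The worst case is taken over objectives, metric rules, starting points and the remaining parameters. The upper bound (Theorem 3.1) holds for all of these. The lower bound (Theorem 4.2) uses a nonconvex function, a rule designed for it, a large initial radius, and a small tolerance and perturbation.

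The exponent in (1.1) is the one for approximating an $(n-1)$-dimensional convex body by a polytope, and our upper bound adapts the construction of Dudley [9] and Bronshtein and Ivanov [3]. A sample that must work for every metric has to describe a whole section of the set of descent directions. In the plane these sections are intervals, and a fixed sample size gives exact stationarity. In high dimension, an error of order $\kappa-1$ can persist with exponentially many samples, even for a convex function (Theorem 4.1).

Section 2 states the algorithm. Section 3 proves the upper bound and gives two ways to recover exact stationarity. Section 4 contains the lower bounds, and Section 5 concludes. Our notation is as follows:

- $\operatorname{co}\mathcal X$ is the convex hull of $\mathcal X$;
- $\mathcal B(x,r)$ is the closed ball for the Euclidean norm $\|\cdot\|$;
- $\|x\|_H:=\sqrt{x^THx}$;
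- $\mathcal H_\kappa$ is the set of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$, where $\kappa>1$.

## 2. Basic Concepts.

Throughout, $n\ge2$ and $f:\mathbb R^n\to\mathbb R$ is bounded below, locally Lipschitz, and continuously differentiable on an open set $\mathcal D$ of full measure.

**Definition 2.1 (Limiting gradients, subdifferential)** *We denote by $\Gamma(x)$ the compact set of all limits of $\nabla f(y_j)$ with $y_j\in\mathcal D$ and $y_j\to x$. The Clarke subdifferential is $\overline\partial f(x)=\operatorname{co}\Gamma(x)$ [6, Theorem 2.5.1], and $x$ is stationary if $0\in\overline\partial f(x)$. We put $L(x):=\max\{\|v\|:v\in\overline\partial f(x)\}$.*

Given a compact convex set $P$ and $H\in\mathcal H_\kappa$, the *pair of $(P,H)$* consists of the minimizer $u$ of $u^TH^{-1}u$ over $P$ and the vector $g=H^{-1}u$. The point $u\in P$ is characterized by

$$v^Tg\ge u^Tg\quad\text{for all }v\in P. \tag{2.1}$$

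Note that $u^Tg=\|g\|_H^2$. The following is the model algorithm of [10], with its Step 4b and $\alpha_k=1$.

**Algorithm 2.1**

- **Step 0.** Choose $x_0\in\mathcal D$, $m\ge n+1$, $\epsilon_0,\nu_0>0$, $\theta_\epsilon,\theta_\nu,\beta,\gamma\in(0,1)$ and $c\in(0,1-\beta)$. Set $k=0$.
- **Step 1.** Draw $x_{k1},\dots,x_{km}$ independently and uniformly from $\mathcal B(x_k,\epsilon_k)$. Set $P_k=\operatorname{co}\{\nabla f(x_k),\nabla f(x_{k1}),\dots,\nabla f(x_{km})\}$.
- **Step 2.** Choose $H_k$, and let $(u_k,g_k)$ be the pair of $(P_k,H_k)$.
- **Step 3.** If $\min\{\|g_k\|,\|g_k\|_{H_k}\}<\nu_k$, set $\epsilon_{k+1}=\theta_\epsilon\epsilon_k$, $\nu_{k+1}=\theta_\nu\nu_k$, $t_k=0$, $\xi_k=0$, $x_{k+1}=x_k$, and go to Step 5.
- **Step 4.** Draw $\xi_k$ uniformly from $\mathcal B(0,c\nabla f(x_k)^Tg_k/\|\nabla f(x_k)\|)$ and put $d_k=-(g_k+\xi_k)$. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
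$$f(x_k+td_k)\le f(x_k)-\beta t\,u_k^Tg_k+\Delta_k. \tag{2.2}$$
Set $x_{k+1}=x_k+t_kd_k$, $\epsilon_{k+1}=\epsilon_k$ and $\nu_{k+1}=\nu_k$.
- **Step 5.** Increase $k$ by one and return to Step 1.

By (2.1), $\nabla f(x_k)^Td_k\le-(1-c)u_k^Tg_k$, so the line search terminates because $c<1-\beta$. Every sample point and trial point has a density, and hence lies in $\mathcal D$ with probability one. We also have $\|\xi_k\|\le c\|g_k\|$.

**Assumption 2.1** *The matrix $H_k\in\mathcal H_\kappa$ is a measurable function of the past and of the current sample; we call such a choice a metric rule. The slack $\Delta_k$ is determined by the past, $\Delta_0=0$, and for some $\eta\in[0,1)$,*

$$0\le\Delta_{k+1}\le\eta\,(\Delta_k+f(x_k)-f(x_{k+1})). \tag{2.3}$$

Condition (2.3) covers the monotone search. With $\eta=\eta_{\max}$, it also covers the Zhang–Hager search [14] used in [10]. Summing (2.3) shows that $\sum_k\Delta_k<\infty$.

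We say that a run *stalls at $\bar x$* if $\epsilon_k$ and $\nu_k$ are eventually constant, $x_k\to\bar x$ and $t_k\to0$. The next dichotomy follows Kiwiel [11, Theorem 3.3].

**Lemma 2.1** *With probability one, either the run stalls or all its cluster points are stationary.*

*Proof.* Summing (2.2) gives $\sum t_k\|g_k\|^2<\infty$, and hence $\sum\|x_{k+1}-x_k\|\,\|g_k\|<\infty$. If the test in Step 3 succeeds only finitely often, then $\|g_k\|$ is eventually bounded away from zero, and the run stalls.

Otherwise $\epsilon_k,\nu_k\to0$. Suppose that $\bar x$ is a nonstationary cluster point. By upper semicontinuity of $\overline\partial f$, there is $r>0$ such that $\|g_k\|$ is bounded away from zero for large $k$ with $x_k\in\mathcal B(\bar x,r)$. The steps that start in this ball therefore have finite total length. Since $\bar x$ is a cluster point, the iterates eventually stay in the ball. The test in Step 3 then succeeds only finitely often, a contradiction. □

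## 3. What $m$ Samples Guarantee.

### 3.1. Limits of stalled runs.

We call a metric rule *locally insensitive* if there are matrices $\hat H_k\in\mathcal H_\kappa$, each determined before the $k$th sample is drawn, with the following property: $H_k-\hat H_k\to0$ along every subsequence on which $\epsilon_k$ is constant and $x_k,x_{k1},\dots,x_{km}$ converge to a common point.

**Lemma 3.1** *With probability one, the following holds if the run stalls at $\bar x$. For all $v_1,\dots,v_m\in\Gamma(\bar x)$ there are $v_0\in\Gamma(\bar x)$ and $H\in\mathcal H_\kappa$ such that the pair of $(\operatorname{co}\{v_0,\dots,v_m\},H)$ satisfies*

$$u\ne0\quad\text{and}\quad\min_{v\in\overline\partial f(\bar x)}v^Tg\le\beta\,u^Tg. \tag{3.1}$$

*If the rule is locally insensitive, one matrix $H$ serves for all choices of $v_1,\dots,v_m$.*

*Proof.* If the rule is not locally insensitive, put $\hat H_k=I$. Fix a radius $\epsilon=\epsilon_0\theta_\epsilon^j$, a rational $\rho\in(0,1)$, open balls $U_1,\dots,U_m\subset\mathbb R^n$, and an open ball $O$ of matrices. All balls have rational centers and radii.

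Let $A_k$ be the event that $\epsilon_k=\epsilon$, $\hat H_k\in O$ and all $U_i\subset\mathcal B(x_k,\epsilon)$. It is determined before the $k$th sample. Let $E_k\subset A_k$ be the event that, in addition, $x_{ki}\in U_i$ for all $i$ and $\|\xi_k\|\le\rho\|g_k\|$. On $A_k$, the conditional probability of $E_k$ is at least

$$\rho^n\prod_{i=1}^m\frac{\operatorname{Vol}(U_i)}{\operatorname{Vol}(\mathcal B(0,\epsilon))}>0.$$

By the conditional Borel–Cantelli lemma [13, Theorem 12.15], almost surely $E_k$ occurs infinitely often if $A_k$ does. This holds simultaneously for the countably many choices above.

Consider a run with this property that stalls at $\bar x$, and fix a cluster point $\hat H$ of $\{\hat H_k\}$. Since $\mathcal D$ is open and $\nabla f$ is continuous on it, there are balls $U_i\subset\mathcal D$ arbitrarily close to $\bar x$ on which $\nabla f$ is arbitrarily close to $v_i$. A diagonal argument gives a subsequence with

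$$\hat H_k\to\hat H,\qquad x_{ki}\to\bar x,\qquad\nabla f(x_{ki})\to v_i,\qquad\xi_k\to0.$$

Refining it, we may assume that $\nabla f(x_k)\to v_0$ and $H_k\to H$. For a locally insensitive rule, $H=\hat H$. By uniqueness of the minimizer, $(u_k,g_k)\to(u,g)$. Moreover $u\neq0$, because $\|g_k\|\ge\nu_k$ for large $k$.

Since $t_k\to0$, the step $t_k/\gamma$ is eventually tried and rejected. The mean value theorem [6, Theorem 2.3.7] gives points $y_k\to\bar x$ and $w_k\in\overline\partial f(y_k)$ with $w_k^Td_k>-\beta u_k^Tg_k$. Any cluster point of $\{w_k\}$ lies in $\overline\partial f(\bar x)$ and proves (3.1). □

### 3.2. Samples that work for every metric.

Put

$$q:=\frac{1+\beta}2,\qquad J:=\left\lceil\frac{\ln\kappa}{\ln(1/q)}\right\rceil,$$

so that $q^2>\beta$. Let $\Gamma\subset\mathbb R^n$ be compact and let $C=\operatorname{co}\Gamma$. A set $S\subset\Gamma$ is *safe* if

$$\min_{v\in C}v^Tg\ge q^2u^Tg$$

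for the pair of every $(P,H)$ with $S\subset P\subset C$ and $H\in\mathcal H_\kappa$.

**Lemma 3.2** *Suppose that $\mu:=\operatorname{dist}(0,C)>0$. Let $L=\max_{v\in C}\|v\|$ and*

$$X:=\frac{8\kappa^4(\kappa-1)L}{q(1-q)\mu}.$$

*If $X\le8$, there is a safe set with at most $n+1$ points. In any case, there is one with at most $n+1+2J(n-1)(1+\sqrt X)^{n-2}$ points.*

*Proof.* Let $v_*=\mu e$, with $\|e\|=1$, be the shortest element of $C$. Choose $S_0\subset\Gamma$ with at most $n+1$ points and $v_*\in\operatorname{co}S_0$.

*Location of the directions.* Let $(u,g)$ be the pair of $(P,H)$, where $S_0\subset P\subset C$, and write $M=H^{-1}$. We have $(v_*-u)^TMu\ge0$ and $(u-v_*)^Tv_*\ge0$. Hence

$$\kappa^{-1}\|u-v_*\|^2\le(u-v_*)^TM(u-v_*)\le(v_*-u)^T(M-I)v_*\le(\kappa-1)\mu\|u-v_*\|.$$

It follows that

$$\|g-v_*\|\le\kappa\|u-v_*\|+(\kappa-1)\mu\le2\kappa^2(\kappa-1)\mu.$$

Also, $\mu\,e^Tg\ge u^Tg\ge\mu^2/\kappa$. Thus $g=(e^Tg)(e+z)$, where

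$$z\perp e,\qquad\|z\|\le R:=2\kappa^3(\kappa-1).$$

Define $\tau:=u^Tg/e^Tg=\min_{v\in P}v^T(e+z)$. Taking $v=v_*$ gives $\tau\le\mu$. Since $\|g\|^2\le\kappa u^Tg$, we have $\tau\ge\sqrt{u^Tg/\kappa}\ge\mu/\kappa$.

On $e^\perp$, let $h(z):=\min_{v\in\Gamma}v^T(e+z)$, so that $h(0)=\mu$. We have to ensure that $h(z)\ge q^2\tau$. If $X\le8$, then $LR\le2q(1-q)\mu\le(1-q^2)\mu$. Hence $h(z)\ge\mu-LR\ge q^2\tau$, and $S_0$ is safe. From now on, let $X>8$.

*Reduction to $J$ levels.* Put $\tau_j=q^j\mu$ for $1\le j\le J$, and note that $\tau_j\ge q\mu/\kappa$. We shall construct sets $S_j\subset\Gamma$ such that

$$z\perp e,\quad\|z\|\le R,\quad h(z)<q\tau_j\quad\Longrightarrow\quad v^T(e+z)<\tau_j\ \text{ for some }v\in S_j. \tag{3.2}$$

Then $S_0\cup\dots\cup S_J$ is safe. Indeed, choose $j$ with $\tau_j\le\tau\le\tau_j/q$. All $v\in S_j\subset P$ satisfy $v^T(e+z)\ge\tau_j$, so (3.2) gives $h(z)\ge q\tau_j\ge q^2\tau$.

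*Construction of $S_j$.* Let $Z=\{z\in e^\perp:\|z\|\le R,\ h(z)=q\tau_j\}$. For $z\in Z$, choose $v(z)\in\Gamma$ attaining $h(z)$, and let $w(z)$ be its orthogonal projection onto $e^\perp$. This projection is nonzero, because $v(z)^Te\ge\mu>q\tau_j$. Choose $s(z)>0$ so that

$$p(z):=z-s(z)w(z)$$

has norm $2R$. Then $s(z)\ge R/L$.

Take $z,z'\in Z$, and abbreviate the associated objects by $w,s,p$ and $w',s',p'$. By the definition of $h$, both $w^T(z'-z)$ and $w'^T(z-z')$ are nonnegative. Using $\|A+B\|^2\ge4A^TB$, we obtain

$$\|p-p'\|^2\ge4(z-z')^T(s'w'-sw)\ge\frac{4R}{L}\,w'^T(z-z').$$

Therefore

$$v(z')^T(e+z)\le q\tau_j+\frac{L}{4R}\|p-p'\|^2. \tag{3.3}$$

Put $\rho=4R/\sqrt X$, so that $L\rho^2/(4R)=q(1-q)\mu/\kappa\le(1-q)\tau_j$. Choose a maximal set $Z'\subset Z$ whose points $p(z')$ are at mutual distance at least $\rho$, and set $S_j=\{v(z'):z'\in Z'\}$. By (3.3), every $z\in Z$ has some $v\in S_j$ with $v^T(e+z)<\tau_j$.

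Now let $z$ be as in (3.2). Then $\lambda z\in Z$ for some $\lambda\in(0,1)$. For the corresponding $v\in S_j$, the affine function $v^T(e+\cdot)$ is at least $\mu>\tau_j$ at $0$ and is below $\tau_j$ at $\lambda z$. So it is below $\tau_j$ at $z$, which proves (3.2).

Finally, the open balls of radius $\rho/2$ around the points $p(z')$ are disjoint. They lie in the shell of $e^\perp$ with radii $2R\pm\rho/2$. Comparing volumes gives

$$|S_j|\le\frac{(n-1)\rho\,(2R+\rho/2)^{n-2}}{(\rho/2)^{n-1}}=2(n-1)(1+\sqrt X)^{n-2}.\qquad\square$$

**Theorem 3.1** *Under Assumption 2.1, with probability one, every cluster point $\bar x$ of Algorithm 2.1 has the following properties.*

*i) If $n\ge3$, then*

$$\operatorname{dist}(0,\overline\partial f(\bar x))\le\frac{1024J^2\kappa^4}{q(1-q)}\,(\kappa-1)\,L(\bar x)\,m^{-2/(n-2)}.$$

*For $\kappa\le2$, the first factor is bounded by a constant depending only on $\beta$.*

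*ii) If $n=2$ and $m\ge2J+3$, then $\bar x$ is stationary.*

*Proof.* By Lemma 2.1, it suffices to consider a run that stalls at a nonstationary point $\bar x$. Take $\Gamma=\Gamma(\bar x)$. No safe set has $m$ or fewer points. Otherwise we could list its points, with repetitions, as $v_1,\dots,v_m$, and (3.1) would contradict $q^2>\beta$.

For $n=2$, Lemma 3.2 provides a safe set with at most $2J+3$ points, which proves *ii*).

For $n\ge3$, Lemma 3.2 and $m\ge n+1$ force $X>8$, and hence $(1+\sqrt X)^2\le2X$. Since $n+1\le2(n-1)$ and $n-1\le2^{n-2}$,

$$m\le4J(n-1)(2X)^{(n-2)/2}\le(128J^2X)^{(n-2)/2}.$$

Solving for $\mu$ gives *i*). □

**Corollary 3.1** *Under Assumption 2.1, every cluster point is stationary with probability one in each of the following cases:*

*i) the metric rule is locally insensitive;*

*ii) the sample size is redrawn independently at every iteration, from a fixed distribution with unbounded support in $\{n+1,n+2,\dots\}$.*

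*Proof.* Suppose that the run stalls at a nonstationary point $\bar x$. In case *i*), take the single matrix $H$ of Lemma 3.1, and let $(u,g)$ be the pair of $(\overline\partial f(\bar x),H)$. Choose $v_1,\dots,v_m\in\Gamma(\bar x)$ with $u$ in their convex hull. This same pair must then satisfy (3.1), contrary to (2.1).

In case *ii*), add to the event $E_k$ the requirement that the sample size equal $m$. Lemma 3.1 then holds for every $m$ in the support. Hence no finite safe set exists, contrary to Lemma 3.2. □

**Observation on BFGS updates.** Suppose that $H_k\in\mathcal H_\kappa$ is obtained from a predetermined $\hat H_k\in\mathcal H_\kappa$ by BFGS updates with the pairs $s=x_{ki}-x_k$, $y=\nabla f(x_{ki})-\nabla f(x_k)$. Suppose also that a pair is skipped unless $s^Ty$ is at least a fixed positive multiple of $\epsilon_k^2$, which is the type of safeguard used in [8]. If the sample shrinks to the iterate while $\epsilon_k$ is fixed, all pairs are eventually skipped. The rule is therefore locally insensitive, and within Algorithm 2.1 it can use the current sample with $m=n+1$.

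## 4. Sharpness of the Bound.

In this section $1<\kappa\le2$. We write points as $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$, and directions as $d=(d_z,d_y)$. The *axis* is $\{z=0\}$, and $\hat z=z/\|z\|$. Both examples are built on the valley

$$F_a(z,y):=\|z\|-ay,$$

a rotationally symmetric analogue of the function on which Asl and Overton [1] study the gradient method. We fix the constants

$$\lambda_0=\sqrt\kappa-1,\qquad q_0=\max\{\sqrt\gamma,1-\sqrt\gamma\},\qquad\chi=\frac{(1-\eta)(1-q_0)}{13},\qquad a_0=\frac{\chi\gamma\lambda_0}{15}.$$

Note that $(\kappa-1)/3\le\lambda_0<1/2$ and $\chi\le1/26$.

For a unit vector $\omega\in\mathbb R^{n-1}$ and $0<\lambda\le\lambda_0$, define the matrix $H(\lambda,\omega)$ by

$$d^TH(\lambda,\omega)d=\|d_z-\lambda d_y\omega\|^2+d_y^2.$$

The underlying shear and its inverse have norm at most $1+\lambda$, so $H(\lambda,\omega)\in\mathcal H_\kappa$. For $u=(\bar u,-b)$, direct inversion gives

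$$g=H(\lambda,\omega)^{-1}u=(\bar u-\lambda\zeta\omega,\,-\zeta),\qquad u^Tg=\|\bar u\|^2+\zeta^2,\qquad\zeta:=b-\lambda\omega^T\bar u. \tag{4.1}$$

### 4.1. A stalling mechanism.

For most samples, the metric will tilt the step across the valley, and the distance to the axis will contract. For the remaining samples, it only has to prevent a long step along the valley.

**Lemma 4.1** *Let $0<b\le a\le a_0$, $c\le\sigma\le a$ and $\nu_0\le b/2$. Let $f$ be $L$-Lipschitz, with $\mathcal D$ disjoint from the axis. Assume that $|f-F_a|\le\sigma\|z\|/2$ on $\mathcal B(0,3+4L)$, and that the last coordinate of $\nabla f$ is at most $-b$ on $\mathcal D\cap\mathcal B(0,3+\epsilon_0)$. Suppose that, for some $\bar r>0$, the following hold whenever $\epsilon_k=\epsilon_0$, $\|x_k\|\le2$ and $\|z_k\|\le\bar r$.*

*(A) For every sample in $\mathcal D$, one can measurably choose $H\in\mathcal H_\kappa$ so that the pair of $(P_k,H)$ satisfies*
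$$F_a(-g)+\beta u^Tg\ge4\sigma\|g\|.$$

*(B) On an event of conditional probability at least $1-\chi\sigma/35$, for every $\lambda\in[\gamma\lambda_0,\lambda_0]$, the pair of $(P_k,H(\lambda,-\hat z_k))$ satisfies*
$$\|g\|\le2b\quad\text{and}\quad\|g_z-b\lambda\hat z_k\|\le ab.$$

*Then there are a metric rule and a constant $M$ such that, for every $x_0\in\mathcal D\cap\mathcal B(0,1)$, with probability at least $1-M\|z_0\|$ the iterates converge to a point $\bar x$ with $\operatorname{dist}(0,\overline\partial f(\bar x))\ge b$.*

*Proof.* Put $V_k=\|z_k\|+\Delta_k$ and $\bar V=\min\{\bar r,b\lambda_0/2,\sigma/8\}$. Consider an iteration with $\epsilon_k=\epsilon_0$, $\nu_k=\nu_0$, $\|x_k\|\le2$ and $V_k\le\bar V$. In all other iterations we take $H_k=I$. We drop the index $k$ and write $r=\|z\|$.

Since $\|u\|\ge b$, the test in Step 3 fails. Since $\|d\|\le2\|g\|\le4L$, all trial points lie in $\mathcal B(0,2+4L)$.

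*Case 1: the event in (B) occurs.* Let $s_0=\sqrt\gamma\,(r+V)$, so that $s_0\le2V\le b\lambda_0$. Choose $j\ge0$ and $\lambda\in(\gamma\lambda_0,\lambda_0]$ with $\gamma^jb\lambda=s_0$, and use $H(\lambda,-\hat z)$. From (B), $c\le a$ and $u^Tg\le2\|g\|^2$, we get

$$\|d_z+b\lambda\hat z\|+a|d_y|+u^Tg\le3ab+4ab+8ab\le\chi b\lambda. \tag{4.2}$$

For a trial step $t$, put $s=tb\lambda$ and define $E$ by

$$f(x+td)-f(x)=|r-s|-r+E.$$

By (4.2) and the bound on $f-F_a$,

$$|E|+t\,u^Tg\le\chi s+\tfrac\sigma2(2r+2s)\le3\chi(r+s).$$

The test (2.2) reads $|r-s|+E+\beta t\,u^Tg\le V$.

If $s\ge s_0/\gamma$, then $s\ge r$ and

$$|r-s|-V\ge(1-\sqrt\gamma)s>6\chi s\ge3\chi(r+s),$$

so the step is rejected. If $s=s_0$, then $|r-s_0|\le q_0V$ and $3\chi(r+s_0)\le9\chi V\le(1-q_0)V$, so the step is accepted. Hence $t_k=\gamma^j$.

By (4.2) and (2.3),

$$\|z_{k+1}\|\le|r-s_0|+2\chi V,\qquad\Delta_{k+1}\le\eta\,(V-|r-s_0|+9\chi V).$$

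Consequently,

$$V_{k+1}\le\big(\eta+(1-\eta)q_0+11\chi\big)V=(1-2\chi)V.$$

Moreover, (4.2) gives $\|x_{k+1}-x_k\|\le s_0(1+\chi/a)\le8V/\sigma$.

*Case 2: the event in (B) does not occur.* Use the matrix from (A). As $F_a$ is $2$-Lipschitz,

$$F_a(d)+\beta u^Tg\ge(4\sigma-2c)\|g\|\ge\sigma\|d\|.$$

Let $\ell=t_k\|d\|$. Since $F_a(x+td)-F_a(x)\ge tF_a(d)-2r$, the test (2.2) implies

$$\Delta\ge\sigma\ell-2r-\tfrac\sigma2(2r+\ell).$$

Thus $\ell\le8V/\sigma$ in this case too. Also, $|f(x_{k+1})-f(x_k)|\le3\ell+r$. So (2.3) gives $V_{k+1}\le2V+4\ell\le35V/\sigma$.

*Conclusion.* Together, the two cases show that the conditional expectation of $V_{k+1}$ is at most $(1-\chi)V_k$. Let $N$ be the first $k$ with $V_0+\dots+V_k>\bar V$. By induction, for $k<N$ we have $\|x_k-x_0\|\le8\bar V/\sigma\le1$, and the above analysis applies. Therefore

$$\mathbb E\sum_{k\le N}V_k\le\frac{V_0}{\chi},\qquad\mathcal P[N<\infty]\le\frac{\|z_0\|}{\chi\bar V},$$

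where the second bound is Markov's inequality. If $N=\infty$, the path has finite length and converges to a point of the axis in $\mathcal B(0,2)$. Every subgradient at that point has last coordinate at most $-b$. □

### 4.2. A convex function.

**Theorem 4.1** *Let $1<\kappa\le2$, $a=a_0$ and $\rho=a^4/20$. There is $n_0$, depending only on $\kappa,\gamma,\eta$, with the following property. Suppose that*

$$n\ge n_0,\qquad n+1\le m\le e^{\rho^2n/4},\qquad c\le a,\qquad\nu_0\le a/2.$$

*Let $\epsilon_0>0$ be arbitrary, and let $f=\max\{F_a,-R\}$ with $R$ large enough. Then there are a metric rule and a constant $M$ such that, for $x_0\in\mathcal D\cap\mathcal B(0,1)$, with probability at least $1-M\|z_0\|$ the iterates converge to a point $\bar x$ with*

$$\operatorname{dist}(0,\overline\partial f(\bar x))\ge a\ge\gamma\chi(\kappa-1)/45.$$

*Proof.* We apply Lemma 4.1 with $b=\sigma=a$ and $L=2$. Take $R$ so that $f=F_a$ on $\mathcal B(0,11+\epsilon_0)$. Let $\mathcal D$ be the complement of the axis and of $\{F_a=-R\}$.

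The gradients defining $P_k$ are $(w_i,-a)$, $0\le i\le m$, where the $w_i$ are unit vectors and $w_0=\hat z_k$. For a fixed unit vector $w$ and a uniform unit vector $\omega\in\mathbb R^{n-1}$, the cap estimate [2, Lemma 2.2] states that

$$\mathcal P[\,|\omega^Tw|\ge\rho\,]\le2e^{-(n-1)\rho^2/2}. \tag{4.3}$$

*Condition (A).* For large $n$, (4.3) shows that the open set of $\omega$ with $|\omega^Tw_i|<\rho$ for all $i$ is nonempty. Take the first such $\omega$ in a fixed dense sequence, and use $H(\lambda_0,\omega)$.

In (4.1) we have $|\omega^T\bar u|\le\rho\le\lambda_0a/4$. Hence $\zeta\ge a/2$, and

$$\|g_z\|\ge\lambda_0\zeta-\rho\ge\lambda_0\zeta/2\ge2a\zeta.$$

It follows that $F_a(-g)\ge\|g_z\|/2$ and $\|g\|\le3\|g_z\|/\lambda_0$. So $F_a(-g)\ge\lambda_0\|g\|/6\ge4a\|g\|$.

*Condition (B).* Consider the event

$$|\hat z_k^Tw_i|\le\rho\quad(1\le i\le m),\qquad\Big\|\frac1m\sum_{i=1}^mw_i\Big\|\le\rho. \tag{4.4}$$

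If the sampling ball were centered at $(0,y_k)$, then $w_1,\dots,w_m$ would be independent and uniform, and their mean would have expected squared norm $1/m$. Moving the center to $x_k$ changes the law of the sample by at most $mn\|z_k\|/\epsilon_0$ in total variation. Hence (4.4) fails with probability at most

$$2me^{-(n-1)\rho^2/2}+\frac1{n\rho^2}+\frac{mn\bar r}{\epsilon_0}.$$

This is below $\chi a/35$ when $n$ is large and $\bar r$ is then chosen small.

Assume (4.4) and use $H(\lambda,-\hat z_k)$. The minimizer $(\bar u,-a)$ satisfies $\hat z_k^T\bar u\ge-\rho$. Comparing it in (4.1) with the mean of the sampled gradients gives

$$\|\bar u\|^2+(a-\lambda\rho)^2\le\rho^2+(a+\lambda\rho)^2.$$

Thus $\|\bar u\|^2\le5\rho=a^4/4$. By (4.1), $\|g_z-a\lambda\hat z_k\|\le2\|\bar u\|\le a^2$ and $\|g\|\le2a$. □

### 4.3. The matching bound in every dimension $n\ge3$.

In fixed dimension, a large sample of gradients of $F_a$ can reveal the direction of the valley. We therefore replace $F_a$ by a staircase that follows it closely but has only nearly flat terraces and steep walls. The steps double in number as they approach the axis, as in the branching constructions of Kohn and Müller [12].

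**Lemma 4.2** *Let $\alpha,\iota\in(0,1)$ and $K>1$. There is a Lipschitz function $\Phi$ with*

$$|\Phi-F_\alpha|\le2\iota\min\{\|z\|,1\}$$

*that is continuously differentiable on an open set of full measure disjoint from the axis. On that set, $\nabla\Phi$ is either $0$ or $K(\varrho\hat z,-\alpha)$ with $|\varrho-1|\le\iota$.*

*Proof.* For $j\ge0$, let $h_j=\iota2^{-j}$ and $\varphi_j(\psi)=\psi-h_j\lfloor\psi/h_j\rfloor$. Let $\pi_j$ be the continuous function on $(0,\infty)$ that equals $1$ at $2^{-j}$, vanishes at the other nodes $2^{-i}$, $i\ge0$, is affine between consecutive nodes, and is constant on $[1,\infty)$. The $\pi_j$ sum to one. Define

$$T(\psi,r)=\psi-(1-1/K)\sum_{j\ge0}\pi_j(r)\varphi_j(\psi).$$

For fixed $r$, this function has slope $1/K$ in $\psi$ between locally finitely many upward jumps. Moreover,

$$0\le\psi-T(\psi,r)\le2\iota\min\{r,1\}.$$

Since $|\varphi_j-\varphi_{j+1}|\le h_{j+1}$, it is $\iota$-Lipschitz in $r$. Hence, for $\psi'\ge\psi$,

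$$T(\psi',r')-T(\psi,r)\ge(\psi'-\psi)/K-\iota|r'-r|. \tag{4.5}$$

Set $\Psi(\tau,r)=\sup\{\psi:T(\psi,r)\le\tau\}$ for $r>0$, and $\Psi(\tau,0)=\tau$. Then $|\Psi(\tau,r)-\tau|\le2\iota\min\{r,1\}$, and (4.5) shows that $\Psi$ is Lipschitz.

Consider a strip $2^{-j-1}<r<2^{-j}$, or the strip $r>1$. There, the jumps of $T$ occur at fixed values of $\psi$, and $T$ is affine in $(\psi,r)$ between consecutive jumps. The endpoints of the jumps trace a locally finite family of line segments in the $(\tau,r)$-plane. In each region cut out by these segments, either $\Psi$ is constant or $T(\Psi,r)=\tau$. In the latter case, $\nabla\Psi=K(1,-\partial_rT)$.

The function $\Phi(z,y)=\Psi(F_\alpha(z,y),\|z\|)$ therefore has the stated properties. □

**Theorem 4.2** *Let $n\ge3$, $m\ge n+1$, $1<\kappa\le2$, $\beta,\gamma\in(0,1)$ and $\eta\in[0,1)$. For all sufficiently large $\epsilon_0$ and sufficiently small $\nu_0$ and $c$, there are an $L$-Lipschitz function $f$ as in Section 2, a metric rule and a constant $M$ with the following property. For $x_0\in\mathcal D\cap\mathcal B(0,1)$, with probability at least $1-M\|z_0\|$ the iterates converge to a point $\bar x$ with*

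$$\operatorname{dist}(0,\overline\partial f(\bar x))\ge\frac{\beta\gamma\chi}{4320}\,(\kappa-1)\,L\,m^{-2/(n-2)}.$$

*Proof.* Put

$$\delta=\tfrac12m^{-2/(n-2)},\qquad\alpha=\frac{a_0}2,\qquad b=\frac{\alpha\delta}4,\qquad a=\alpha+b,\qquad\sigma=\frac b8.$$

Take $c\le\sigma$ and $\nu_0\le b/2$. Let $\Phi$ be given by Lemma 4.2 with $\iota=\sigma/4$ and $K=3/\beta$, and let $L=2K$. Define

$$f_0=\max\{-R,\min\{R,\Phi\}\}-by,\qquad f=\max\{f_0,-R'\}.$$

Here $R$ is chosen so that $|\Phi|<R$ on $\mathcal B(0,3+4L)$. Once $\epsilon_0$ is fixed, $R'$ is chosen so that $f_0>-R'$ on $\mathcal B(0,3+4L+\epsilon_0)$. By avoiding countably many values, we may assume that $\{|\Phi|=R\}$ and $\{f_0=-R'\}$ are null sets. We obtain $\mathcal D$ by removing them from the open set of Lemma 4.2.

The function $f$ is bounded below and $L$-Lipschitz, and $|f-F_a|\le\sigma\|z\|/2$ on $\mathcal B(0,3+4L)$. On $\mathcal D\cap\mathcal B(0,3+\epsilon_0)$, its gradient is either

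$$v_\circ=(0,-b)\qquad\text{or a wall gradient}\qquad v_\circ+K(\varrho w,-\alpha),$$

where $w=\hat z$ and $|\varrho-1|\le\iota$.

Suppose that $v_\circ$ is one of the gradients defining $P_k$. By (2.1) and (4.1), the pair of $(P_k,H(\lambda,\omega))$ is

$$u=v_\circ,\qquad g=-b(\lambda\omega,1), \tag{4.6}$$

provided that every wall gradient among them satisfies

$$\varrho\lambda\,\omega^Tw\le\alpha. \tag{4.7}$$

We now verify the two conditions of Lemma 4.1, with $\bar r=1$.

*Condition (B).* Wall gradients occur only in $\{|F_\alpha|\le R+1\}$. This set meets each line parallel to the axis in an interval of length $2(R+1)/\alpha$. It therefore occupies a fraction $O(1/\epsilon_0)$ of any ball of radius $\epsilon_0$.

For large $\epsilon_0$, all $m$ sampled gradients thus equal $v_\circ$ with probability at least $1-\chi\sigma/35$. If $\nabla f(x_k)$ is a wall gradient, it has $w=\hat z_k$, so (4.7) holds for $\omega=-\hat z_k$. Then (4.6) gives $g_z=b\lambda\hat z_k$ and $\|g\|\le2b$.

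*Condition (A), when $v_\circ$ is one of the $m+1$ gradients.* There are at most $m$ wall gradients, with unit vectors $w_i$. A cap of angular radius $\phi\le\pi/2$ on the unit sphere of $\mathbb R^{n-1}$ has normalized measure

$$\frac{\int_0^{\sin\phi}t^{n-3}(1-t^2)^{-1/2}\,dt}{2\int_0^1t^{n-3}(1-t^2)^{-1/2}\,dt}\le\tfrac12\sin^{n-2}\phi,$$

as one sees by rescaling the variable in the numerator.

With $\sin\phi=m^{-1/(n-2)}$, the closed caps around the $w_i$ cover at most half of the sphere. Take the first uncovered $\omega$ in a fixed dense sequence. Then $\omega^Tw_i\le\cos\phi\le1-\delta$ for all $i$.

Let $\lambda=\alpha(1+\delta/2)\le\lambda_0$. Since $\iota\le\delta/2$ and $(1+\delta/2)^2(1-\delta)\le1$, condition (4.7) holds. By (4.6),

$$F_a(-g)=b(\lambda-a)=b^2\ge\tfrac b2\|g\|=4\sigma\|g\|.$$

*Condition (A), when all $m+1$ gradients are wall gradients.* Take $H=I$. Then $g=u$ and $|g_y|\ge K\alpha$. Since $\beta K=3$ and $a\le2\alpha$,

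$$F_a(-g)+\beta\|g\|^2\ge\|g_z\|+(3\alpha-a)|g_y|\ge\alpha\|g\|\ge4\sigma\|g\|.$$

Lemma 4.1 now gives $\operatorname{dist}(0,\overline\partial f(\bar x))\ge b$ with the stated probability. Finally,

$$\frac bL=\frac{\beta a_0}{96}\,m^{-2/(n-2)}\ge\frac{\beta\gamma\chi}{4320}\,(\kappa-1)\,m^{-2/(n-2)}.\qquad\square$$

## 5. Conclusion.

Theorems 3.1 and 4.2 together prove (1.1), with constants independent of the dimension, the sample size and $\kappa\in(1,2]$. In dimension three or more, the circularity noticed in [10] cannot be removed by enlarging the sample to any fixed size, however close the metrics are to the identity. Exact stationarity is recovered by a locally insensitive rule, or by an unbounded random sample size, whose mean can be arbitrarily close to $n+1$.

The metric rules of Section 4 were designed to fail. They show what eigenvalue bounds alone can guarantee, and we do not claim that a rule used in practice behaves in this way. Two questions remain open. The function of Theorem 4.2 is not convex, so the exponent for convex functions in fixed dimension may be better. Also, the admissible perturbation $c$ in that theorem decreases with $m$, and we do not know the worst-case error when $c$ is fixed and $m\to\infty$.
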